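# Linear Subgradient Projectors of Convex Functions: A Short Proof of the Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauschke, Wang, Wang and Xu characterized the linear operators $T$ on $\mathbb R^n$ that are subgradient projectors of convex functions with a nonempty $0$-level set, assuming that $T$ is symmetric or that $\mathrm{Id}-T$ does not have rank two. These are the operators $(1-\lambda)\mathrm{Id}+\lambda P$, where $0<\lambda\le 1$ and $P$ is an orthogonal projector. We give a short proof based on the subgradient inequality and one elementary integral. It needs neither the symmetry nor the rank assumption, and it applies to real-valued continuous convex functions on any real Hilbert space. Two symmetry conjectures of the same authors follow.

**2020 Mathematics Subject Classification:** Primary 49J52; Secondary 47H05, 47H09, 90C25.

**Keywords:** Convex function, cutter, distance function, linear subgradient projector, orthogonal projector, symmetric operator.

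## 1 Introduction

The subgradient projector of a convex function $f$ replaces the projection onto $\{f\le 0\}$ by the projection onto a half-space obtained by linearizing $f$. It underlies the methods of Polyak [7] and of Censor and Lent [5]; see Cegielski [4] for the algorithmic theory. Its properties as an operator were examined by Pauwels [6] and by Bauschke, Wang, Wang and Xu [2, 3].

For $p\ge1$, the $p$th power of the distance to a closed subspace has a linear subgradient projector; see [6, Corollaire 2.5] and [2, Example 4.5]. A converse was announced in [2, Remark 4.7] and is the main characterization in [3]. It says that a linear subgradient projector $T$ of a convex function on $\mathbb R^n$ with a nonempty $0$-level set is a convex combination of the identity and an orthogonal projector, provided that $T$ is symmetric [3, Theorem 9.6] or that $\dim\operatorname{ran}(\mathrm{Id}-T)\ne2$ [3, Theorem 9.11]. A separate computation covers $\mathbb R^2$ [3, Theorem 11.2 and Corollary 11.8]. Symmetry in general is left as [3, Conjecture 9.7].

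The proof in [3], the only earlier one known to us, is of second order. Put $M:=\mathrm{Id}-T$. One first shows that $M$ is firmly nonexpansive, hence monotone, so that $\operatorname{ran}M=\operatorname{ran}M^*$. The symmetry of the Hessian of $\ln f$, summed over an orthonormal basis of this range, gives $(m/2-1)(M-M^*)=0$, where $m$ is the rank of $M$. For symmetric $M$, diagonalization and a second comparison of mixed partial derivatives show that the nonzero eigenvalues agree.

Our aim is to replace these steps by the single implication
$$
\langle Mx,My\rangle=0\quad\Longrightarrow\quad\langle Mx,y\rangle=0 .
$$
It comes from integrating the derivative of $\ln f$ along a segment, and it forces $M$ to be a multiple of an orthogonal projector. The proof uses no second derivatives, adjoints, diagonalization or monotone operator theory, and it relies on no result of [3]. Since the rank plays no role, we obtain Theorems 9.6 and 9.11 of [3] together, without their extra hypotheses.

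Two ideas are borrowed. The passage to $\ln f$ is from [2, 3]. The final obstruction is the classical fact that the polar angle has no continuous branch on the punctured plane. In [3, Theorem 11.2], this jump of the arctangent rules out convexity after all candidate functions on $\mathbb R^2$ have been computed. We exhibit the jump directly, in any dimension, before anything is known about the form of $M$ or $f$.

Section 2 derives three consequences of the definition. Section 3 proves the characterization (Theorem 3.3). Section 4, which is not needed for that proof, settles Conjectures 9.7 and 9.10 of [3] and recovers $f$ from $T$.

In what follows, $X$ is a real Hilbert space, and linear operators are not assumed to be continuous. We write $\operatorname{lev}_0f:=\{x\in X\mid f(x)\le0\}$ and $\operatorname{Fix}T:=\{x\in X\mid Tx=x\}$. For a closed subspace $L$, the orthogonal projector onto $L$ is $P_L$ and the distance to $L$ is $d_L$. When $X=\mathbb R^n$, every convex function $f:X\to\mathbb R$ is continuous, so our continuity hypothesis is no restriction in the setting of [3].

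## 2 Basic properties of linear subgradient projectors

A continuous convex function $f:X\to\mathbb R$ is locally Lipschitz and has a subgradient at every point; see [1]. A *selection* of $\partial f$ is a mapping $s:X\to X$ satisfying
$$
(\forall x,y\in X)\qquad f(y)\ge f(x)+\langle s(x),y-x\rangle. \tag{1}
$$

**Definition 2.1** (See [3, Definition 2.2].) For a continuous convex function $f:X\to\mathbb R$ and a selection $s$ of $\partial f$, the *subgradient projector* is
$$
G_{f,s}:X\to X:x\mapsto
\begin{cases}
x-\dfrac{f(x)}{\|s(x)\|^2}\,s(x)&\text{if } f(x)>0\text{ and }0\notin\partial f(x),\\[2mm]
x&\text{otherwise.}
\end{cases}
$$
If it does not depend on $s$, it is denoted by $G_f$.

Items (i) and (ii) below are standard and do not need linearity; compare [2, Fact 2.1]. Item (ii) is the cutter inequality.

**Lemma 2.2** *Let $f:X\to\mathbb R$ be continuous and convex with $\operatorname{lev}_0f\neq\varnothing$, let $s$ be a selection of $\partial f$, and suppose that $M:=\mathrm{Id}-G_{f,s}$ is linear.*

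(i) *We have $\ker M=\operatorname{lev}_0f$, and $s(x)=f(x)Mx/\|Mx\|^2$ whenever $Mx\ne0$.*

(ii) *For $x\in X$ and $v\in\ker M$, we have $\|Mx\|^2\le\langle Mx,x-v\rangle$.*

(iii) *For $y,z\in X$ with $Mz\neq0$, we have*
$$
\frac{d}{dt}\Big|_{t=0}\ln f(z+ty)=\frac{\langle Mz,y\rangle}{\|Mz\|^2}. \tag{2}
$$

*Proof.* (i). If $f(x)\le0$, then $Mx=0$. If $f(x)>0$, then $x$ does not minimize $f$, so $0\notin\partial f(x)$ and $Mx=f(x)s(x)/\|s(x)\|^2\ne0$. In this case $\|Mx\|=f(x)/\|s(x)\|$, which gives the formula.

(ii). This is trivial if $Mx=0$. Otherwise, insert (i) into $f(x)+\langle s(x),v-x\rangle\le f(v)\le0$ and multiply by $\|Mx\|^2/f(x)$.

(iii). Applying (1) at $z$ and at $z+ty$ gives
$$
t\langle s(z),y\rangle\le f(z+ty)-f(z)\le t\langle s(z+ty),y\rangle .
$$
As $t\to0$, we have $M(z+ty)=Mz+tMy\to Mz\ne0$, so $s(z+ty)\to s(z)$ by (i). Thus $t\mapsto f(z+ty)$ has derivative $\langle s(z),y\rangle$ at $0$. Dividing by $f(z)>0$ and using (i) yields (2). ■

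## 3 Characterization of linear subgradient projectors

### 3.1 An orthogonality property

The next result is the main step.

**Proposition 3.1** *Under the assumptions of Lemma 2.2,*
$$
(\forall x,y\in X)\qquad\langle Mx,My\rangle=0\quad\Longrightarrow\quad\langle Mx,y\rangle=0. \tag{3}
$$

*Proof.* Let $\langle Mx,My\rangle=0$. We may assume that $Mx\ne0$.

Case 1. $My=0$. Lemma 2.2(ii) gives $\|Mx\|^2\le\langle Mx,x\rangle-t\langle Mx,y\rangle$ for all $t\in\mathbb R$. Hence $\langle Mx,y\rangle=0$.

Case 2. $My\neq0$. Rescale $x$ and $y$ so that $\|Mx\|=\|My\|=1$. Then $\|M(rx+ty)\|^2=r^2+t^2$. For $r\neq0$, the segment from $rx-y$ to $rx+y$ therefore misses $\ker M$, and integrating (2) along it gives
$$
\ln f(rx+y)-\ln f(rx-y)
=\int_{-1}^{1}\frac{r\langle Mx,y\rangle+t\langle My,y\rangle}{r^2+t^2}\,dt
=2\langle Mx,y\rangle\arctan\frac1r . \tag{4}
$$
The left side is continuous at $r=0$, because $f(\pm y)>0$. The right side has one-sided limits $\pm\pi\langle Mx,y\rangle$ at $r=0$. Hence $\langle Mx,y\rangle=0$. ■

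What remains is linear algebra.

**Lemma 3.2** *Let $M:X\to X$ be linear and satisfy (3), and put $L:=(\ker M)^\perp$. Then $M=\lambda P_L$ for some $\lambda\ne0$.*

*Proof.* If $M=0$, take $\lambda=1$. Assume that $M\ne0$. By (3), a vector of $\operatorname{ran}M$ that is orthogonal to $My$ is also orthogonal to $y$. Taking $y\in\ker M$ shows that $\operatorname{ran}M\subseteq L$.

Now let $0\neq y\in\operatorname{ran}M$, and write $y=\alpha My+u$ with $\alpha\in\mathbb R$ and $u\perp My$. Then $u\in\operatorname{ran}M$, so $u\perp y$, and
$$
\|u\|^2=\langle u,y-\alpha My\rangle=0 .
$$
Thus $y=\alpha My$. Every nonzero vector of $\operatorname{ran}M$ is therefore an eigenvector of $M$ with a nonzero eigenvalue. These eigenvalues have a common value $\lambda$, since the sum of two eigenvectors with different eigenvalues is nonzero and is not an eigenvector. Hence $M^2=\lambda M$.

For every $x\in X$ we now have $\lambda^{-1}Mx\in L$ and $x-\lambda^{-1}Mx\in\ker M\subseteq L^\perp$. This means that $P_Lx=\lambda^{-1}Mx$. ■

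### 3.2 The characterization

**Theorem 3.3 (linear subgradient projectors)** *For a linear operator $T:X\to X$, these statements are equivalent:*

(i) *$T=G_{f,s}$ for some continuous convex function $f:X\to\mathbb R$ with $\operatorname{lev}_0f\neq\varnothing$ and some selection $s$ of $\partial f$.*

(ii) *$T=(1-\lambda)\mathrm{Id}+\lambda P_{L^\perp}$ for some $0<\lambda\le1$ and some closed subspace $L$.*

(iii) *$T=G_g$, where*
$$
g(x):=K\langle x,P_Lx\rangle^{1/(2\lambda)}=K\big(d_{L^\perp}(x)\big)^{1/\lambda} \tag{5}
$$
*for some $K>0$, some $0<\lambda\le 1$, and a closed subspace $L$ with $L^\perp=\operatorname{Fix}T$.*

*The same $\lambda$ and $L$ serve in (ii) and (iii), and $K>0$ may be chosen freely.*

*Proof.* (i)$\Rightarrow$(ii). By Proposition 3.1 and Lemma 3.2, $\mathrm{Id}-T=\lambda P_L$ for a closed subspace $L$ and some $\lambda\neq0$. If $L=\{0\}$, we may take $\lambda=1$. Otherwise, Lemma 2.2(ii) with $v=0$ and a unit vector $x\in L$ gives $\lambda^2\le\lambda$, so $0<\lambda\le1$. Finally, $\mathrm{Id}-\lambda P_L=(1-\lambda)\mathrm{Id}+\lambda P_{L^\perp}$.

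(ii)$\Leftrightarrow$(iii). Fix $K>0$, $0<\lambda\le1$ and a closed subspace $L$. The function (5) equals $K\|P_L\cdot\|^{1/\lambda}$. It is continuous, it is convex because $1/\lambda\ge1$, and it vanishes on $L^\perp$. At every $x\notin L^\perp$ it is positive and differentiable, so its only subgradient is
$$
\nabla g(x)=\frac{g(x)}{\lambda}\,\frac{P_Lx}{\|P_Lx\|^2}\neq0,
\qquad\text{and}\qquad
\frac{g(x)}{\|\nabla g(x)\|^2}\nabla g(x)=\lambda P_Lx .
$$
Thus $G_g=\mathrm{Id}-\lambda P_L=(1-\lambda)\mathrm{Id}+\lambda P_{L^\perp}$ on $X$, and the fixed point set of this operator is $L^\perp$.

(iii)$\Rightarrow$(i). Take $f=g$, and note that $g(0)=0$. ■

**Remark 3.4** For $X=\mathbb R^n$, the equivalence (i)$\Leftrightarrow$(iii), with the formula in (ii), is [3, Theorem 9.6] when $T$ is symmetric and [3, Theorem 9.11] when $\dim\operatorname{ran}(\mathrm{Id}-T)\ne2$.

## 4 Consequences

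### 4.1 Must a linear subgradient projector of a convex function be symmetric?

Conjecture 9.7 of [3] predicts a positive answer on $\mathbb R^n$ and makes no assumption on $\operatorname{lev}_0f$. The following result confirms it.

**Corollary 4.1** *Let $f:X\to\mathbb R$ be continuous and convex, and let $s$ be a selection of $\partial f$ such that $G_{f,s}$ is linear. Then $G_{f,s}=\mathrm{Id}$ or $f(0)=0$. In both cases $G_{f,s}$ has the form in Theorem 3.3(ii), and so it is symmetric.*

*Proof.* The identity has the required form. Suppose that $M:=\mathrm{Id}-G_{f,s}\neq0$, and pick $x$ with $Mx\ne0$. For $t>0$ the point $tx$ is not fixed by $G_{f,s}$, so Definition 2.1 gives
$$
f(tx)=t\,\|Mx\|\,\|s(tx)\| .
$$
Since $f$ is Lipschitz near $0$, the selection $s$ is bounded near $0$. Letting $t\downarrow0$ gives $f(0)=0$. Thus $\operatorname{lev}_0f\ne\varnothing$, and Theorem 3.3 applies. ■

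### 4.2 When is $Mx/\|Mx\|^2$ a gradient?

By [3, Proposition 9.8], a monotone matrix $M$ of rank other than two is symmetric if this field is a gradient outside $\ker M$. Conjecture 9.10 of [3] asserts the same for rank two, under an additional convexity hypothesis. Both statements are contained in the next result.

**Proposition 4.2** *Let $M:\mathbb R^n\to\mathbb R^n$ be linear. There is a differentiable function $h:\mathbb R^n\setminus\ker M\to\mathbb R$ with $\nabla h(x)=Mx/\|Mx\|^2$ for all $x\notin\ker M$ if and only if $M=\lambda P_L$ for some $\lambda\ne0$ and some subspace $L$.*

*Proof.* "$\Leftarrow$": Take $h(x):=\lambda^{-1}\ln\|P_Lx\|$.

"$\Rightarrow$": By Lemma 3.2, it is enough to verify (3) when $Mx\neq0$. If $My\ne0$, the argument in Case 2 of Proposition 3.1 applies with $h$ in place of $\ln f$, since it uses only (2) and continuity at $\pm y$.

Let $My=0$. For $r>0$, the vector $\nabla h(rx+ty)=Mx/(r\|Mx\|^2)$ does not depend on $t$. Hence
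$$
h(rx+y)-h(rx)=\frac{\langle Mx,y\rangle}{r\|Mx\|^2}.
$$
The derivative of the left side with respect to $r$ is $\langle\nabla h(rx+y)-\nabla h(rx),x\rangle=0$. The right side is therefore constant in $r$, which forces $\langle Mx,y\rangle=0$. ■

**Remark 4.3** Example 9.9 of [3] offers two nonsymmetric matrices as evidence that the rank hypothesis is needed. One of them is
$$
M=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad\text{with}\qquad h(x_1,x_2)=\tfrac12\ln(x_1^2+x_2^2)+\arctan(x_2/x_1).
$$
In both examples the potential contains the term $\arctan(x_2/x_1)$ and has no continuous extension to $\mathbb R^2\setminus\{0\}$. They do not contradict Proposition 4.2. They do show that symmetry of the Hessian, a local condition, cannot decide the case of rank two.

Similarly, the opening of [3, Section 11] states that Theorem 9.11 there fails without its rank hypothesis, citing [3, Theorem 11.2(iii)]. The nonsymmetric operators in that result come from discontinuous, nonconvex functions. For convex functions, Theorem 3.3 shows that the hypothesis can be dropped.

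### 4.3 Recovering $f$ from a linear subgradient projector

Formula (2) also determines the function. On $\mathbb R^n$, compare [3, Theorem 4.5] and the proof of [3, Theorem 9.6].

**Corollary 4.4** *Let $f:X\to\mathbb R$ be continuous and convex, and suppose that $G_{f,s}=\mathrm{Id}-\lambda P_L$, where $0<\lambda\le1$ and $L\ne\{0\}$ is a closed subspace. Then $f/d_{L^\perp}^{1/\lambda}$ is a positive constant on each connected component of $X\setminus L^\perp$. If $\dim L\ge2$, then $f=K\,d_{L^\perp}^{1/\lambda}$ on $X$ for some $K>0$.*

*Proof.* Put $g:=d_{L^\perp}^{1/\lambda}$. By Corollary 4.1 and Theorem 3.3, Lemma 2.2 applies to both $f$ and $g$, with the same $M=\lambda P_L$. Both functions are thus positive on the open set $X\setminus L^\perp$. By (2), $\ln f-\ln g$ is constant on every segment in this set, so it is locally constant. If $\dim L\ge2$, then $X\setminus L^\perp$ is connected and dense, and the last assertion follows by continuity. ■

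## References

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[2] H.H. Bauschke, C. Wang, X. Wang, and J. Xu, On subgradient projectors, *SIAM J. Optim.* 25 (2015), 1064–1082. Numbering follows arXiv:1403.7135.

[3] H.H. Bauschke, C. Wang, X. Wang, and J. Xu, Subgradient projectors: extensions, theory, and characterizations, *Set-Valued Var. Anal.* 26 (2018), 1009–1078. Numbering and comments refer to the manuscript dated April 13, 2017.

[4] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Lecture Notes in Mathematics 2057, Springer, 2012.

[5] Y. Censor and A. Lent, Cyclic subgradient projections, *Math. Programming* 24 (1982), 233–235.

[6] B. Pauwels, *Subgradient Projection Operators*, Master's memoir, Université Pierre et Marie Curie, 2012; arXiv:1403.7237.

[7] B.T. Polyak, Minimization of unsmooth functionals, *U.S.S.R. Comput. Math. Math. Phys.* 9 (1969), 14–29.
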